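# The Bias–Variance Trade-off for the Intensity Function of a Cyclic Poisson Process with Unknown Period

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A cyclic Poisson process is observed in a window of length $T\to\infty$, and its intensity is estimated at a fixed interior point. The intensity is bounded and $\beta$-smooth at that point, and its period is known only to lie in a given interval. For every bound $v\ge 1/T$ on the worst-case variance, we find the order of the least worst-case bias. This order stays at $(\log T/T)^{\beta/(2\beta+1)}$ while $v$ grows by a factor of $T$. Below a small multiple of that bias, periodicity is of no use: an estimator that discards all cycles but one has asymptotically the least worst-case variance, constant included. For $\beta=2$, a uniform bias of order $T^{-2/5}$ costs a worst-case variance of order $T^{1/5}$, against $T^{-4/5}$ for a known period. We also give bounds for an approximately known period and for points outside the window.

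*Mathematics Subject Classification:* 60G55, 62G05, 62C20

*Keywords and Phrases:* Poisson process, intensity function, unknown period, bias, variance, lower bound, undersmoothing

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001) showed that, for a fixed cyclic intensity and a sufficiently accurate estimator of its period, a kernel estimator has the same asymptotic bias and variance as with a known period. We ask how much of this conclusion survives in the following setting:

a) Every estimator of the intensity is allowed.

b) No accurate estimator of the period is assumed to exist.

c) The bounds must hold uniformly over a smoothness class.

Requirement c) arises, for example, when one undersmooths to make the bias negligible whatever the intensity may be. Our main results are Theorems 1.2–1.5. We begin with the notation and the result of HMZ.

Let $X$ be a Poisson process on $\mathbf R$ whose intensity $\lambda$ has period $\tau$. It is observed in $W_n$, where $W_1\subset W_2\subset\cdots$ are bounded intervals with lengths $T:=|W_n|\to\infty$. Fix $s\in\mathbf R$. Given a period estimator $\hat\tau_n\ge0$, a probability density $K$, a bandwidth $h_n\to0$ and a truncation level $D_n$, put

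$$\hat\lambda_{n,K}:=\frac{\hat\tau_n}{Th_n}\sum_{k\in\mathbf Z}\int_{W_n}K\Big(\frac{x-s-k\hat\tau_n}{h_n}\Big)X(dx),\qquad \hat\lambda^\diamond_{n,K}:=\hat\lambda_{n,K}\,\mathbf I\{\hat\lambda_{n,K}\le D_n\}.$$

**Theorem 1.1 (HMZ, 2001)** *Let $K$ be symmetric, piecewise Lipschitz and supported in $[-1,1]$, and let $\lambda''(s)$ exist. Suppose that $Th_n^2\to\infty$ and $D_n\ge(Th_n)^\eta$ for some $\eta>0$. Suppose also that $T|\hat\tau_n-\tau|/h_n^3$ and $T^{3/2}|\hat\tau_n-\tau|/h_n^{1/2}$ exceed each fixed $\delta>0$ with probabilities $o(h_n^2/D_n)$ and $o(1/(D_n^2Th_n))$, respectively. Then*

$$\mathbf E\hat\lambda^\diamond_{n,K}-\lambda(s)=\tfrac12\lambda''(s)h_n^2\int x^2K(x)\,dx+o(h_n^2),\tag{1.1}$$

$$\mathbf{Var}\,\hat\lambda^\diamond_{n,K}=\frac{\tau\lambda(s)\|K\|_2^2+o(1)}{Th_n}.\tag{1.2}$$

For estimators of the period, see Vere-Jones (1982), Helmers and Mangku (2003), and Belitser, Serra and van Zanten (2013).

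Now fix $\beta,L,M>0$ and $0<a<b$. For $0\le r\le b-a$, let $\mathcal F(r)$ consist of the Borel functions $\lambda:\mathbf R\to[0,M]$ that have a period in $[a,a+r]$ and satisfy

$$|\lambda(s+x)-p(x)|\le L|x|^\beta,\qquad |x|\le a/2,\tag{1.3}$$

for some polynomial $p$ of degree less than $\beta$. Write $\mathcal F:=\mathcal F(b-a)$. An estimator $\hat\lambda$ is any measurable function of the observations in $W_n$.

Let $V_n(\varepsilon;r)$ be the infimum of $\sup_{\mathcal F(r)}\mathbf{Var}_\lambda\hat\lambda$ over all estimators with $\sup_{\mathcal F(r)}|\mathbf E_\lambda\hat\lambda-\lambda(s)|\le\varepsilon$, and put $V_n(\varepsilon):=V_n(\varepsilon;b-a)$. Conversely, let

$$B_n(v):=\inf\Big\{\sup_{\mathcal F}|\mathbf E_\lambda\hat\lambda-\lambda(s)|:\ \sup_{\mathcal F}\mathbf{Var}_\lambda\hat\lambda\le v\Big\}.$$

We need the optimal kernel for condition (1.3), which goes back to Sacks and Ylvisaker (1981). Among the functions $\operatorname{sgn}(p(x))\,(|p(x)|-|x|^\beta)_+$ with $\deg p<\beta$ and $p(0)=1$, let $g_*$ have the least $L_2$-norm. Put

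$$K_*:=g_*\Big/\int g_*,\qquad \mu:=\int|x|^\beta|K_*(x)|\,dx,\qquad \psi_n:=\Big(\frac{\log T}{T}\Big)^{\beta/(2\beta+1)}.$$

The *one-cycle estimator*

$$\frac1h\int_{W_n} K_*\Big(\frac{x-s}{h}\Big)X(dx)\tag{1.4}$$

uses only the points within distance $O(h)$ of $s$ and ignores periodicity. Our first result says that, at small levels of bias, it cannot be improved.

**Theorem 1.2** *Let $s$ be an interior point of $W_1$. There is a $c_0>0$ such that, uniformly in $0<\varepsilon\le c_0\psi_n$,*

$$V_n(\varepsilon)=(1+o(1))\,M\|K_*\|_2^2\,(L\mu/\varepsilon)^{1/\beta}.\tag{1.5}$$

*This is attained by the estimator (1.4) with $h=(\varepsilon/(L\mu))^{1/\beta}$.*

For $\beta=2$, $K_*$ is the Epanechnikov kernel, and the leading term in (1.5) is $\frac35M\sqrt{L/(5\varepsilon)}$. The length of the window does not appear in it. For the HMZ estimator we obtain the following consequence.

**Corollary 1.1** *Let $s$ be an interior point of $W_1$. Let $\mathcal C$ be the class of non-constant $C^2$ intensities with $\lambda\le M$, $|\lambda''|\le L$ and a period in $[a,b]$. Let $h_n=o((\log T/T)^{1/5})$, and let $\hat\tau_n$, $K$ and $D_n$ be arbitrary. If the bias of $\hat\lambda^\diamond_{n,K}$ is $O(h_n^2)$ uniformly over $\mathcal C$, then, for some $c>0$ and all large $n$,*

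$$\sup_{\mathcal C}\mathbf{Var}_\lambda\hat\lambda^\diamond_{n,K}\ge c/h_n\qquad\text{and}\qquad D_n\ge c/h_n .$$

The corollary covers the optimal bandwidth $h_n\asymp T^{-1/5}$ of HMZ (2001) and all smaller ones. For these bandwidths, uniformity in (1.1) makes (1.2) wrong in the worst case by a factor of order at least $T$.

The next theorem gives the order of the whole trade-off. The notation $\asymp$ means that the ratio lies between two positive constants for all large $n$.

**Theorem 1.3** *Let $s$ be an interior point of $W_1$. Uniformly in $v\ge1/T$,*

$$B_n(v)\asymp(Tv)^{-\beta}+\min\{\psi_n,\ v^{-\beta}\}.\tag{1.6}$$

The first term is the trade-off for a known period. For $\beta=2$, with $v_n:=(T/\log T)^{1/5}$, the three regimes are as follows.

| Variance allowed | Order of the least bias |
|---|---|
| $1/T\le v\le v_n/T$ | $(Tv)^{-2}$, as with a known period |
| $v_n/T\le v\le v_n$ | $(\log T/T)^{2/5}$, whatever $v$ is |
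| $v\ge v_n$ | $v^{-2}$, as with a single cycle |

We next ask how much prior knowledge of the period removes the obstruction.

**Theorem 1.4** *Let $s$ be an interior point of $W_1$, and fix $A>0$. Uniformly in $0\le r\le b-a$ and $0<h\le AT^{-1/(2\beta+1)}$,*

$$V_n(h^\beta;r)\asymp\frac1{Th}\,\min\Big\{T,\ 1+\frac{Tr}{h}\Big\}.\tag{1.7}$$

For these bandwidths, the known-period orders $h^\beta$ and $1/(Th)$ are therefore uniformly attainable together if and only if $Tr/h$ is bounded. This ratio is the deterministic counterpart of $T|\hat\tau_n-\tau|/h_n$, which appears in the consistency condition of HMZ.

Theorem 1.1 also allows $s$ to lie outside the window, as when $W_n=[0,n]$ and $s=-1$. The one-cycle estimator is then of no help, and no polynomial variance yields more than a logarithmic gain over $\psi_n$.

**Theorem 1.5** *Suppose that $\inf_n\operatorname{dist}(s,W_n)>0$. For every $q>0$ there are $c,C>0$ such that, for all large $n$,*

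$$c\,\psi_n/\log T\le B_n(T^q)\le C\psi_n.\tag{1.8}$$

## 2. Discussion: a connection with sparse and structural models

Low (1995) determined the bias–variance trade-off for linear functionals over convex classes in Gaussian models. The class $\mathcal F$ is instead a union of convex classes, one for each period. Such unions are known to cost a logarithmic factor in the minimax *risk*. See Cai and Low (2004) and, for index models, Lepski and Serdyukova (2013) and Serdyukova (2026). The level $\psi_n$ is thus to be expected. A risk bound of this size, however, shows only that a much smaller bias forces a variance of order at least $\psi_n^2$, which tends to zero. By Theorem 1.2, that variance tends to infinity.

The closest result that we know is due to Derumigny and Schmidt-Hieber (2023). They proved, using $\chi^2$-divergences, that in sparse normal models a bias below a small multiple of the minimax rate inflates the variance polynomially. Heuristically, an unknown period plays the role of the unknown position of a non-zero mean. There are two differences. Different periods resonate at rational ratios, so the alternatives are not orthogonal. They also share the cycle that contains $s$. We show that the resonances are negligible and that the shared cycle alone determines (1.5). To our knowledge, neither this reduction to one cycle nor the trade-offs (1.6) and (1.7) have appeared before.

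Several of our tools are borrowed:

- The lower bounds start from the Hammersley–Chapman–Robbins inequality.
- The estimator in Section 3.2 combines double smoothing, as in Goldenshluger and Lepski (2008), with a min–max of linear estimators, as in Juditsky and Nemirovski (2020). We soften the min–max to obtain a variance bound with no logarithm.
- The use of polynomial approximation in Section 3.4 is in the spirit of Lepski, Nemirovski and Spokoiny (1999).

Our least favourable intensities depend on $n$ and are nearly constant, so there is no conflict with Theorem 1.1, which concerns a fixed $\lambda$. We do not determine the constants in the first two regimes of (1.6), nor do we close the logarithmic gap in (1.8).

## 3. Proofs

Shift time so that $s=0$, and write $W:=W_n$. The classes are invariant under reflection, so for large $n$ we may assume that $W\supset[d_0,T/3]$ for a constant $d_0$. If $s$ is interior to $W_1$, we can take $d_0<0$.

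The inner product and norm of $L_2(W)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_W$. Constants $c,C>0$ may change from line to line, but do not depend on $n,h,v,r$ or $\lambda$. Put

$$h_*:=(\log T/T)^{1/(2\beta+1)},\qquad K_h(x):=h^{-1}K_*(x/h).$$

We use two standard facts; see Last and Penrose (2018). First, let $\lambda$ be bounded away from zero and, for bounded complex $f$, put $\ell_f:=e^{-\int_Wf}\prod_{x\in X\cap W}(1+f(x)/\lambda(x))$. Then

$$\mathbf E_\lambda\,\ell_{f_1}\overline{\ell_{f_2}}=\exp\int_W f_1\overline{f_2}/\lambda,\tag{3.1}$$

and $\ell_f=d\mathbf P_{\lambda+f}/d\mathbf P_\lambda$ when $\lambda+f\ge0$. Second, the Poincaré inequality (Theorem 18.7 there) states that, for square integrable $F(X)$,

$$\mathbf{Var}_\lambda F(X)\le\mathbf E_\lambda\int\{F(X+\delta_x)-F(X)\}^2\lambda(x)\,dx.\tag{3.2}$$

### 3.1 Proof of Theorem 1.2

Call a real function $g\in C_c^\infty(\mathbf R)$ *admissible* if $g(0)=1$ and $|g(x)-p(x)|\le|x|^\beta$ on $\mathbf R$ for some polynomial $p$ of degree less than $\beta$.

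**Lemma 3.1** *The kernel $K_*$ is well defined, has bounded variation and is supported in some $[-R,R]$. It satisfies $\int x^jK_*=0$ for integers $1\le j<\beta$, and*

$$\|g_*\|_2\|K_*\|_2=1-\mu.\tag{3.3}$$

*The function $g_*$ is an $L_2$-limit of admissible functions. For each $J\ge1$, some admissible $g$ satisfies $\int x^jg=0$ for $0\le j<J$.*

*Proof.* Put $g_p:=\operatorname{sgn}(p)(|p|-|x|^\beta)_+$. Since $\deg p<\beta$, its support is bounded, locally uniformly in $p$. It has bounded variation, being a Lipschitz function of $(p(x),|x|^\beta)$.

The map $p\mapsto\|g_p\|_2^2$ is differentiable and tends to infinity with the coefficients of $p$. It therefore has a minimizer $p_*$ subject to $p(0)=1$, and differentiation gives $\int x^jg_*=0$ for $1\le j<\beta$. Integrating the identity $g_*^2=g_*p_*-|g_*||x|^\beta$ yields

$$\|g_*\|_2^2=\int g_*-\int|g_*||x|^\beta .$$

Hence $\int g_*>0$, and (3.3) follows.

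For the approximation, replace $|x|^\beta$ by $(1-\delta)|x|^\beta$ in the definition of $g_*$. Mollify the result with uniform error at most $\delta^{1+\beta}$, enlarging its support by at most 1. The function $\tilde g$ so obtained satisfies $|\tilde g-p_*|\le|x|^\beta$ for $|x|\ge\delta$. Let $0\le\zeta\le1$ be smooth, equal to 1 on $[-\delta,\delta]$ and zero outside $[-2\delta,2\delta]$. Then $\zeta p_*+(1-\zeta)\tilde g$ is admissible, and it tends to $g_*$ in $L_2$ as $\delta\to0$.

Finally, $g_0:=(x^J\zeta/J!)^{(J)}$ equals 1 near zero and has the required vanishing moments. Since $|g_0-1|\le C|x|^\beta$, a dilation of $g_0$ is admissible. □

Let $\lambda_h(y):=\int K_h(x-y)\lambda(x)\,dx$. For $Rh\le a/2$, condition (1.3) and Lemma 3.1 give

$$|\lambda_h(0)-\lambda(0)|\le L\mu h^\beta.\tag{3.4}$$

For small $h$, the estimator (1.4) has mean $\lambda_h(0)$ and variance at most $M\|K_*\|_2^2/h$. This proves the upper bound in (1.5).

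We now construct the intensities used in all our lower bounds. Fix $\theta\in(0,M)$ and an admissible $g$, and put

$$G(y):=\sum_{k\in\mathbf Z}g\Big(\frac{y-ka}h\Big)-\frac ha\int g,\qquad G_\nu(x):=G(\nu x),\qquad H:=Lh^\beta .$$

Take $h\le h_0$, where $h_0\le1/2$ is so small that $g(\cdot/h)$ is supported in $(-a/4,a/4)$, $G(0)\ge3/4$ and $|HG|\le\min\{\theta/2,M-\theta\}$.

Let $\nu:=1-\rho U$, where $\rho:=r/(a+r)$ and $U$ has a fixed $C^\infty$ density supported in $[0,1]$. Then

$$\lambda_{z,\nu}:=\theta+zHG_\nu\in\mathcal F(r),\qquad -1\le z\le1 .$$

Indeed, the period $a/\nu$ lies in $[a,a+r]$. On $[-a/2,a/2]$ only the term $k=0$ of the sum contributes, so (1.3) follows from admissibility and $\nu\le1$.

Let $\nu'$ be an independent copy of $\nu$, and let $\operatorname{Av}$ denote expectation over $\nu,\nu'$. Define

$$\bar G:=\operatorname{Av}G_\nu,\qquad Q:=\operatorname{Av}\langle G_\nu,G_{\nu'}\rangle^2,\qquad \xi:=\frac{2\|g\|_2^2H^2Th}{a\theta}.$$

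Since $\int_0^aG^2\le h\|g\|_2^2$, for $T\ge b$ we have

$$\|G_\nu\|_W^2\le(T+b)h\|g\|_2^2/a\le\theta\xi/H^2.\tag{3.5}$$

**Lemma 3.2** *Suppose that $\hat\lambda$ has absolute bias at most $\varepsilon$ at every $\lambda_{\pm1,\nu}$, and variance at most $v$ at the constant intensity $\theta$. Then*

$$G(0)-\frac\varepsilon H\le\Big\{\frac v\theta\Big(\|\bar G\|_W^2+\frac{e^\xi H^2Q}\theta\Big)\Big\}^{1/2}.$$

*Proof.* Take likelihood ratios with respect to $\mathbf P_\theta$. Put $Z:=\operatorname{Av}(\ell_{HG_\nu}-\ell_{-HG_\nu})$ and $\Gamma:=H^2\langle G_\nu,G_{\nu'}\rangle/\theta$. By (3.1), $\mathbf E_\theta Z=0$ and $\mathbf E_\theta Z^2=4\operatorname{Av}\sinh\Gamma$. The bias bound and the Cauchy–Schwarz inequality give

$$2HG(0)-2\varepsilon\le\mathbf E_\theta\hat\lambda Z\le2\,(v\operatorname{Av}\sinh\Gamma)^{1/2}.$$

By (3.5), $|\Gamma|\le\xi$, so that $\sinh\Gamma\le\Gamma+e^\xi\Gamma^2$. It remains to note that $\operatorname{Av}\langle G_\nu,G_{\nu'}\rangle=\|\bar G\|_W^2$. □

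Put $\chi(y):=e^{2\pi iy/a}$ and $\varphi(y):=\operatorname{Av}\chi(\nu y)$. The function $G$ has the Fourier expansion

$$G(y)=\sum_{j\ne0}c_j\chi(jy),\qquad c_j=\frac ha\int g(u)\chi(-jhu)\,du .$$

As $g\in C_c^\infty$,

$$|c_j|\le Ch(1+h|j|)^{-2},\qquad \sum_j|c_j|\le C.\tag{3.6}$$

If the moments of $g$ of orders $0,\dots,J-1$ vanish, then also

$$|c_j|\le Ch(h|j|)^J.\tag{3.7}$$

The next lemma isolates the shared cycle and bounds the resonances.

**Lemma 3.3** *For fixed $\rho>0$, and with $C$ depending on $\rho$ and $g$,*

$$\|\bar G\|_W^2\le\frac{h\|g\|_2^2}{1-\rho}+Ch^2,\qquad Q\le C(h+Th^3)\log(1/h).$$

*Proof.* By Jensen's inequality, the integral of $\bar G^2$ over $[-a/2,a/2]$ is at most $h\|g\|_2^2/(1-\rho)$. Since $\varphi$ is a Schwartz function, for $|x|>a/2$ we have

$$|\bar G(x)|=\Big|\sum_{j\neq0}c_j\varphi(jx)\Big|\le Chx^{-2}.$$

This proves the first bound.

For the second, write $Q=\iint_{W^2}\{\operatorname{Av}G_\nu(x)G_\nu(y)\}^2dx\,dy$. The Fourier expansion gives

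$$Q\le\sum_{j,k,j',k'\ne0}|c_jc_kc_{j'}c_{k'}|\iint_{W^2}|\varphi(jx+ky)\,\varphi(j'x+k'y)|\,dx\,dy.\tag{3.8}$$

Put $\Delta:=jk'-j'k$.

If $\Delta\ne0$, a linear change of variables bounds the integral by $\|\varphi\|_1^2/|\Delta|$. For fixed $j,k,j'$, the map $k'\mapsto\Delta$ is injective. Splitting at $|\Delta|=1/h$, we get

$$\sum_{k':\,\Delta\ne0}\frac{|c_{k'}|}{|\Delta|}\le Ch\sum_{1\le l\le1/h}\frac1l+h\sum_{k'}|c_{k'}|\le Ch\log(1/h).$$

By (3.6), the terms with $\Delta\ne0$ contribute at most $Ch\log(1/h)$ to (3.8).

If $\Delta=0$, let $N$ be the largest modulus of the four indices. Keep a factor $\varphi$ that contains an index of modulus $N$, and bound the other factor by 1. Integrating first in the variable that this index multiplies, we bound the integral by $T\|\varphi\|_1/N$.

In this case $(j,k)$ and $(j',k')$ are non-zero integer multiples of one integer vector. There are $8l$ integer vectors of maximum norm $l$. Hence the number of such quadruples with $N\le2^i$ is at most

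$$\sum_{l\le2^i}8l\,(2^{i+1}/l)^2\le C(i+1)4^i .$$

Group the terms according to $2^{i-1}<N\le2^i$. By (3.6), their total is at most

$$CTh^4\sum_{i\ge0}\frac{(i+1)2^i}{(1+h2^i)^2}\le CTh^3\log(1/h).\qquad\square$$

We now prove the lower bound in (1.5). Fix $\theta\in[M/2,M)$, $\rho\in(0,1-a/b]$ and an admissible $g$ with $\|g\|_2\le2\|g_*\|_2$. Take $h=(\varepsilon/(L\mu))^{1/\beta}$, so that $\varepsilon/H=\mu$.

Put $\alpha:=\min\{\beta,1/2\}$. For $\varepsilon\le c_0\psi_n$ and large $n$,

$$\xi\le C_1c_0^{(2\beta+1)/\beta}\log T,\qquad \log(1/h)\ge\frac{\log T}{2\beta+2},$$

where $C_1$ does not depend on $\theta$, $\rho$ or $g$. We can thus choose $c_0$, independently of these three, so that $\xi\le\alpha\log(1/h)$. Lemma 3.3 then gives

$$\frac{e^\xi H^2Q}{h}\le Ce^\xi(h^{2\beta}+\xi h)\log(1/h)\le Ch^\alpha\log^2(1/h)\to0 .$$

Moreover, $G(0)\to1$, and $\mu<1$ by (3.3). Lemmas 3.2 and 3.3 now yield, uniformly in $\varepsilon\le c_0\psi_n$,

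$$hV_n(\varepsilon)\ge\frac{\theta(1-\rho)(1-\mu)^2}{\|g\|_2^2}-o(1).\tag{3.9}$$

After $n\to\infty$, let $\theta\to M$, $\rho\to0$ and $g\to g_*$. By (3.3), the fraction tends to $M\|K_*\|_2^2$. Theorem 1.2 is proved. □

*Proof of Corollary 1.1.* Use the preceding argument with $\beta=2$ and fixed $\theta,\rho,g$, replacing $L$ by $L/\|g''\|_\infty$. Then $\lambda_{z,\nu}\in\mathcal C$ for $z\ne0$. For fixed $n$, the law of the observations under $\lambda_{z,1}$ tends in total variation to $\mathbf P_\theta$ as $z\to0$. Since $\hat\lambda^\diamond_{n,K}$ is bounded, its variance at $\theta$ is at most the supremum of its variance over $\mathcal C$.

The derivation of (3.9), with $\varepsilon=Ch_n^2=o(\psi_n)$, therefore gives the first claim. The second follows from

$$\mathbf{Var}_\lambda\hat\lambda^\diamond_{n,K}\le D_n\mathbf E_\lambda\hat\lambda^\diamond_{n,K}\le D_n(M+1).\qquad\square$$

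### 3.2 Proof of Theorem 1.3

Suppose that $\hat\lambda$ has absolute bias at most $\varepsilon>0$ and variance at most $v$ over $\mathcal F$. By Theorem 1.2, either $\varepsilon>c_0\psi_n$ or $v\ge c\varepsilon^{-1/\beta}$. Hence $\varepsilon\ge c\min\{\psi_n,v^{-\beta}\}$.

The other term of (1.6) comes from the Cramér–Rao argument used by Low (1995). Take $\theta=M/2$ and $\nu=1$, and let $f(z)$ be the mean of $\hat\lambda$ under $\lambda_{z,1}$. Since $\lambda_{z,1}\ge\theta/2$, the Cauchy–Schwarz inequality, (3.1) and (3.5) give

$$|f(z')-f(z)|^2\le v\big(e^{2\xi(z'-z)^2}-1\big).$$

Summing the increments over ever finer partitions of $[-1,1]$, we obtain

$$2HG(0)-2\varepsilon\le f(1)-f(-1)\le2\sqrt{2v\xi}.$$

Choose $h=c/(Tv)$, with $c\le h_0$ so small that $\sqrt{2v\xi}\le H/4$. Then $\varepsilon\ge H/2$, which is of order $(Tv)^{-\beta}$. The lower bound in (1.6) follows.

The upper bound rests on the following lemma.

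**Lemma 3.4** *There is an $h_1>0$ such that, for large $n$ and all $h_*\le h\le h_1$, some estimator has absolute bias at most $Ch^\beta$ and variance at most $C/(Th)$ over $\mathcal F$. The point $s$ need not belong to $W$.*

*Proof.* Take $h_1:=\min\{1,a/(3R)\}$, and put

$$m:=\lfloor T/(16b)\rfloor,\qquad\sigma^2:=1/(Th),\qquad\kappa:=\sigma/\sqrt{\log T}.$$

Since $h\ge h_*$,

$$\sigma^2/\kappa=\kappa\log T\le h^\beta\le1.\tag{3.10}$$

For trial periods $t,u\in[a,b]$, define

$$w_{t,u}(x):=\frac1{m^2}\sum_{k,l=m+1}^{2m}\big\{K_h(x-kt)+K_h(x-lu)-K_h(x-kt-lu)\big\}$$

and $S(t,u):=\int w_{t,u}\,dX=S(u,t)$. For large $n$, each $w_{t,u}$ is supported in $[d_0,T/3]\subset W$. Translates of $K_h$ by distinct multiples of $t$ have disjoint supports, and $\|w_{t,u}\|_1\le3\|K_*\|_1$. Hence

$$\|w_{t,u}\|_\infty\le C\sigma^2\le C\kappa,\qquad\int w_{t,u}^2\lambda\le C\sigma^2.\tag{3.11}$$

Let $\mathcal T\subset[a,b]$ be a grid of at most $CT^2$ points that comes within $T^{-2}$ of every point of $[a,b]$. Our estimator is the soft min–max

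$$\tilde\lambda:=-\kappa\log\sum_{t\in\mathcal T}e^{-Y(t)/\kappa},\qquad Y(t):=\kappa\log\sum_{u\in\mathcal T}e^{S(t,u)/\kappa}.$$

Its bias and variance are bounded in the next two statements.

**Statement 3.1** *For $\lambda\in\mathcal F$, $|\mathbf E_\lambda\tilde\lambda-\lambda(0)|\le Ch^\beta$.*

*Proof.* Let $\tau\in[a,b]$ be a period of $\lambda$, and let $\tau'\in\mathcal T$ be within $T^{-2}$ of it. The function $\lambda_h$ is $\tau$-periodic. It is Lipschitz with constant $C/h$, because $K_*$ has bounded variation. As $k|\tau'-\tau|\le C/T$ for $k\le2m$, we have, uniformly in $u$,

$$\mathbf E_\lambda S(\tau',u)=\frac1{m^2}\sum_{k,l}\{\lambda_h(k\tau')+\lambda_h(lu)-\lambda_h(k\tau'+lu)\}=\lambda_h(0)+O(\sigma^2).$$

The exponential formula for Poisson integrals and (3.11) then give

$$\kappa\log\mathbf E_\lambda e^{\pm S(\tau',u)/\kappa}=\kappa\int(e^{\pm w_{\tau',u}/\kappa}-1)\lambda\le\pm\lambda_h(0)+C\sigma^2/\kappa .$$

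Now $\tilde\lambda\le Y(\tau')$, and $Y(t)\ge S(t,\tau')$ for every $t$. By the symmetry of $S$, for both signs,

$$\pm\tilde\lambda\le\kappa\log\sum_{u\in\mathcal T}e^{\pm S(\tau',u)/\kappa}.$$

Jensen's inequality yields $|\mathbf E_\lambda\tilde\lambda-\lambda_h(0)|\le\kappa\log|\mathcal T|+C\sigma^2/\kappa$. The claim follows from (3.10) and (3.4). □

**Statement 3.2** *For $\lambda\in\mathcal F$, $\mathbf{Var}_\lambda\tilde\lambda\le C\sigma^2$.*

*Proof.* As a function of the array $S$, with its entries treated as separate variables, $\tilde\lambda$ has partial derivatives

$$\gamma_{t,u}(S)=\exp\{(\tilde\lambda-2Y(t)+S(t,u))/\kappa\}.$$

They are positive and sum to 1. Both $\tilde\lambda$ and $Y(t)$ are 1-Lipschitz functions of $S$ in the maximum norm. In particular, $\tilde\lambda$ is square integrable.

Adding a point $x$ to $X$ changes $S(t,u)$ by $w_{t,u}(x)$, which is at most $C\kappa$ in modulus. Along the segment between the two arrays, each $\gamma_{t,u}$ thus changes by at most a constant factor. The mean value theorem and Jensen's inequality give

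$$\{\tilde\lambda(X+\delta_x)-\tilde\lambda(X)\}^2\le C\sum_{t,u}\gamma_{t,u}(S)\,w_{t,u}(x)^2 .$$

The weights on the right do not depend on $x$. The claim follows from (3.2) and (3.11). □

The two statements prove Lemma 3.4. □

Given $v\ge1/T$, let $h:=\max\{h_*,C/(Tv)\}$, with $C$ from Lemma 3.4. If $h\le h_1$, the lemma shows that $B_n(v)\le C\{\psi_n+(Tv)^{-\beta}\}$. Otherwise $Tv$ is bounded, and the estimator 0 gives the same inequality.

If $v^{-\beta}\le\psi_n$, the estimator (1.4) with $h=M\|K_*\|_2^2/v$ also gives $B_n(v)\le Cv^{-\beta}$. Theorem 1.3 is proved. □

### 3.3 Proof of Theorem 1.4

Put $m_*:=\min\{T,1+h/r\}$, with $h/0=\infty$. The right-hand side of (1.7) is of order $1/(hm_*)$. This order does not change when $h$ is multiplied by a constant.

For the lower bound, use the construction of Section 3.1 with $\theta=M/2$, $\rho=r/(a+r)\asymp r$ and an admissible $g$ with $\int g=0$. Then $G(0)=1$.

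**Lemma 3.5** *For real $\phi$ with $\|\phi\|_W=1$, we have $\operatorname{Av}\langle G_\nu,\phi\rangle^2\le Chm_*$, where $C$ does not depend on $\rho$.*

*Proof.* The bound $CTh$ follows from (3.5), so we may assume $r>0$. Put $\tilde\phi(y):=\int_W\phi(x)\chi(yx)\,dx$. Then $\int|\tilde\phi|^2=a$ and $\langle G_\nu,\phi\rangle=\sum_jc_j\tilde\phi(j\nu)$. The density of $\nu$ is at most $C/\rho$. By the Cauchy–Schwarz inequality and (3.6),

$$\operatorname{Av}\langle G_\nu,\phi\rangle^2\le C\sum_j|c_j|\operatorname{Av}|\tilde\phi(j\nu)|^2\le\frac C\rho\int|\tilde\phi(y)|^2\sum_{j:\ y/j\in[1-\rho,1]}\frac{|c_j|}{|j|}\,dy .$$

The inner sum has at most $1+C\rho|y|$ terms, all with $|j|\ge|y|$. By (3.6), and (3.7) with $J=1$, each term is at most $C\min\{h^2,h/|y|\}$. The inner sum is therefore at most $C(h^2+\rho h)$, which gives the bound $Ch(1+h/r)$. □

Take first $\phi$ proportional to $\bar G$, and then $\phi$ proportional to $G_{\nu'}$. With Jensen's inequality and (3.5), the lemma gives

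$$\|\bar G\|_W^2\le Chm_*,\qquad H^2Q/\theta\le C\xi hm_* .$$

For $h=O(T^{-1/(2\beta+1)})$, the quantity $\xi$ is bounded. Lemma 3.2 with $\varepsilon=H/2$ then yields $V_n(Lh^\beta/2;r)\ge c/(hm_*)$. Rescaling $h$ by a constant gives the lower bound in (1.7).

For the upper bound, put $m:=\lfloor\min\{T/(8b),h/r\}\rfloor$. As $m\to\infty$, the matrix

$$\Big(m^{-1}\sum_{k=1}^m(k/m)^{i+j}\Big)_{0\le i,j<\beta}$$

tends to a Hilbert matrix, which is invertible. Hence there is an $m_0$ such that, for $m\ge m_0$, there are weights $\omega_k=m^{-1}P_m(k/m)$, with $P_m$ a polynomial of degree less than $\beta$, satisfying

$$|\omega_k|\le C/m,\qquad\sum_{k=1}^m\omega_kk^j=\mathbf I\{j=0\},\quad0\le j<\beta .$$

The estimator $\sum_{k=1}^m\omega_k\int K_h(x-ka)\,X(dx)$ uses only points of $W$, and its variance is at most $C/(mh)$. Its mean is

$$\sum_{k=1}^m\omega_k\int K_*(u)\,\lambda\big(hu-k(\tau-a)\big)\,du .$$

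The arguments of $\lambda$ here have modulus at most $(R+1)h$. If $\lambda$ is replaced by the polynomial $p$ of (1.3), the expression equals $p(0)=\lambda(0)$. The absolute bias is thus at most $Ch^\beta$. Moreover, $m\asymp m_*$.

If $m<m_0$, then $m_*$ is bounded, and (1.4) has the required orders of bias and variance. In both cases, replacing $h$ by a small multiple of itself brings the bias below $h^\beta$. Theorem 1.4 is proved. □

### 3.4 Proof of Theorem 1.5

The upper bound is Lemma 3.4 with $h=h_*$.

For the lower bound, choose an integer $J\ge1$ with $J+1>q(2\beta+1)/2$. Use the construction of Section 3.1 with $\theta=M/2$, $\rho=1-a/b$, $h=h_*$ and an admissible $g$ whose moments of orders $0,\dots,J-1$ vanish. Then $G(0)=1$, $H=L\psi_n$ and $\xi\le C\log T$.

By (3.7) and the bound $|\varphi(y)|\le C|y|^{-J-2}$, we have $|\bar G(x)|\le Ch^{J+1}|x|^{-J-2}$. Since $W$ stays away from 0,

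$$T^{q/2}\|\bar G\|_W\le CT^{q/2}h^{J+1}\to0.\tag{3.12}$$

Let $\hat\lambda$ have absolute bias at most $\varepsilon$ and variance at most $T^q$ over $\mathcal F$. For complex $z$, define

$$F(z):=\mathbf E_\theta\big\{(\hat\lambda-\mathbf E_\theta\hat\lambda)\operatorname{Av}\ell_{zHG_\nu}\big\}-Hz .$$

For fixed $n$, the variable $\ell_{zHG_\nu}$ is entire in $z$. On compact sets it is dominated by an exponential function of $X(W)$, which is square integrable. Thus $F$ is entire. It has the following three properties.

(i) For $z\in[-1,1]$, the bias bounds at $\lambda_{z,\nu}$ and at $\theta$ give $|F(z)|\le2\varepsilon$.

(ii) For $|z|=2$, (3.1) and (3.5) give $|F(z)|\le T^{q/2}e^{2\xi}+2H\le T^{C}$.

(iii) The derivative of $\operatorname{Av}\ell_{zHG_\nu}$ at $z=0$ is $(H/\theta)\int_W\bar G(x)\{X(dx)-\theta\,dx\}$, whose variance is $H^2\|\bar G\|_W^2/\theta$. By (3.12) and the Cauchy–Schwarz inequality, $|F'(0)|\ge H/2$ for large $n$.

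Let $F_k$ be the Taylor polynomial of $F$ at zero of degree $k$. By (ii) and Cauchy's estimates, $|F-F_k|\le T^C2^{-k}$ on $[-1,1]$. This is at most $1/T$ for some $k$ of order $\log T$.

Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$ for every polynomial $P$ of degree at most $k$. Applying it to $F_k$ and using (i) and (iii), we obtain

$$H/2\le k\,(2\varepsilon+1/T).$$

Since $k/T=o(H)$, it follows that $\varepsilon\ge c\psi_n/\log T$. Theorem 1.5 is proved. □
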